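\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{problem}{Problem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\mO}{\mathcal{O}}
\newcommand{\tO}{\widetilde{\mathcal{O}}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\q}{\mathbf{q}}
\newcommand{\rr}{\mathbf{r}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
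\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{Quantum speedups for non-smooth convex optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the number of queries needed to minimize a Lipschitz convex function in $d$ dimensions to accuracy $\epsilon$. Classical algorithms need $\Omega(\min\{d,\epsilon^{-2}\})$ queries, even with exact gradients. Quantum lower bounds rule out a polynomial speedup in very high dimension and at very high accuracy. We show that there is one in between, by giving a quantum algorithm that makes $\mO(d^{2/5}\epsilon^{-1})$ queries and uses only function values. At $\epsilon=\Theta(d^{-1/2})$ this is $\mO(d^{9/10})$ against a classical $\Omega(d)$. In the $\ell_\infty$ geometry we obtain $\tO(d^{2/3}\epsilon^{-1})$ queries, against a classical $\Omega(d)$ at constant accuracy. Random noise of magnitude $\sigma$ in the function values costs $\tO(d\sigma\epsilon^{-2})$ further queries. Our main tool is a query-efficient simulation of Schr\"odinger dynamics that exploits the convexity of the potential.
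\end{abstract}

\tableofcontents

\section{Introduction}\label{sec:intro}

Minimizing a Lipschitz convex function from black-box queries is a basic problem of optimization theory, and its classical complexity is understood. After normalization, subgradient descent finds an $\epsilon$-optimal point with $\mO(\epsilon^{-2})$ first-order queries, and cutting plane methods do so with $\tO(d)$. Up to logarithmic factors, no randomized algorithm improves on the better of the two~\cite{NY83,BGP17}.

Quantum algorithms are known to help when the oracle is weaker than an exact first-order oracle. Jordan's algorithm~\cite{Jor05} recovers gradients from function values, which lets cutting plane methods run on an evaluation oracle~\cite{AGGW20,CCLW20}. For stochastic gradients, Sidford and Zhang~\cite{SZ23} combined quantum variance reduction with Gaussian smoothing and acceleration, and also with cutting planes. They obtained $\tO(\min\{d^{5/8}\epsilon^{-3/2},d^{3/2}\epsilon^{-1}\})$ queries, and the second bound was later improved to $\tO(d\epsilon^{-1})$~\cite{MOSZ25}. Each of these methods uses a quantum subroutine to supply gradients to a classical iteration. None goes below $\min\{d,\epsilon^{-2}\}$.

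Lower bounds have suggested that this barrier is real. Garg, Kothari, Netrapalli and Sherif~\cite{GKNS21} proved that quantum algorithms need $\Omega(\epsilon^{-2})$ first-order queries once $d\geq\widetilde\Omega(\epsilon^{-4})$. Childs~\cite{Chi26} and Augustino et al.~\cite{Aug26} recently proved that $\widetilde\Omega(d)$ queries are needed when $\epsilon$ is a small enough inverse polynomial in $d$. Each classical method is therefore optimal at its own end of the parameter range.

This leaves the question: \emph{can a quantum algorithm ever beat both subgradient descent and cutting planes?} We show that it can, by a polynomial factor and without querying gradients. To our knowledge this is the first quantum speedup over classical algorithms with an exact first-order oracle for the full class of Lipschitz convex functions. We start from the three ingredients of the first algorithm of~\cite{SZ23}: smoothing, acceleration, and quantum averaging. The difference is that we never estimate a gradient. The iterate is a wave function that follows quantum Hamiltonian descent~\cite{LHLW23,Cha25}, and the smoothed function acts on it through a scalar phase. We prove that convexity makes this evolution cheap to simulate.

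\paragraph{General notation.}
We write $\|\cdot\|$ for Euclidean and Hilbert space norms, and $f^*$ for the minimum of $f$. A point $\x$ is \emph{$\epsilon$-optimal} if $f(\x)\leq f^*+\epsilon$. The notation $\tO$ hides polylogarithmic factors. The Gaussian convolution of $f$ with variance $a$ is $f_a(\x):=\E f(\x+\sqrt a\,\z)$, where $\z\sim\mathcal N(0,I_d)$. Inner products are conjugate-linear in the first argument. Given $\hbar>0$, the position and momentum operators on $L^2(\R^d)$ are $X=(X_1,\dots,X_d)$ and $P=-i\hbar\nabla$. For such vectors of operators we sum over coordinates, so that $\|P\psi\|^2=\sum_j\|P_j\psi\|^2$. A \emph{wave function} is a Schwartz function of unit $L^2$ norm.

\subsection{Quantum evaluation oracles}

As in~\cite{SZ23}, registers may hold real vectors, and access to an oracle includes access to its inverse. We count queries, and allow arbitrary input-independent unitaries between them.

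\begin{definition}[Quantum evaluation oracle (QEO)]\label{defn:QEO}
A QEO for $f\colon\R^d\to\R$ is a unitary that maps $\ket{\x}\otimes\ket{0}$ to $\ket{\x}\otimes\ket{f(\x)}$.
\end{definition}

We also consider values that are corrupted by random noise and by a small bias.

\begin{definition}[Quantum stochastic evaluation oracle ($(\sigma,\delta)$-QSEO)]\label{defn:QSEO}
A $(\sigma,\delta)$-QSEO for $f$ is a unitary that acts as
\[
\ket{\x}\otimes\ket{0}\to\ket{\x}\otimes\int_{v\in\R}\sqrt{\pi_\x(v)\dd v}\,\ket{v}\otimes\ket{\mathrm{garbage}(\x,v)}.
\]
Here the distribution $\pi_\x$ has a mean $\tilde f(\x)$ with $|\tilde f(\x)-f(\x)|\leq\delta$, and it is supported within distance $\sigma$ of that mean.
\end{definition}

The case $\sigma=0$ covers an oracle that accepts only grid points and returns finitely many bits. Our results therefore do not depend on an oracle of infinite precision.

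\subsection{Results}

Table~\ref{tab:results} compares our bounds with earlier ones.

\begin{table}[ht]
\centering
\begin{tabular}{cccc}
\hline
Setting & Oracle & Queries & Method\\ \hline\hline
Euclidean & Gradient & $\epsilon^{-2}$ & Subgradient descent\\
Any norm & Gradient & $d$ & Cutting planes\\ \hline
Euclidean & Quantum stochastic gradient & $d^{5/8}\epsilon^{-3/2}$ & \cite{SZ23}\\
Euclidean & QEO & $d^{3/2}\epsilon^{-2}$ & \cite{Cha25}\\
Euclidean & QEO & $d^{2/5}\epsilon^{-1}$ & \textbf{This work} (Corollary~\ref{cor:norms})\\
$\ell_\infty$ & QEO & $d^{2/3}\epsilon^{-1}$ & \textbf{This work} (Corollary~\ref{cor:norms})\\
Any norm & QEO & $d^{9/10}\epsilon^{-1}$ & \textbf{This work} (Corollary~\ref{cor:norms})\\ \hline
Euclidean & QSEO & $d^{5}\epsilon^{-1}$ & \cite{LZ22}\\
Euclidean & QSEO & $d\epsilon^{-2}$ & \textbf{This work} (Theorem~\ref{thm:noisy})\\ \hline
\end{tabular}
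\caption{Query bounds for finding an $\epsilon$-optimal point, up to logarithmic factors. The Lipschitz constant, the radius and the noise level are set to $1$.}
\label{tab:results}
\end{table}

\paragraph{Non-smooth convex optimization.} Our main problem is the following.

\begin{problem}[Quantum convex optimization]\label{prob:CO}
Given a QEO for an $L$-Lipschitz convex $f\colon\R^d\to\R$ that has a minimizer $\x^*$ with $\|\x^*\|\leq R$, output an $\epsilon$-optimal point with probability at least $2/3$.
\end{problem}

Minimization over the ball of radius $R$ reduces to this problem: add $2L\max\{0,\|\x\|-R\}$ to $f$ and project the output.

\begin{theorem}[Informal version of Theorem~\ref{thm:main} and Corollary~\ref{cor:norms}]\label{thm:informal}
Problem~\ref{prob:CO} can be solved with $\mO(d^{2/5}LR/\epsilon)$ queries. If $L$ and $R$ are measured in the $\ell_\infty$ norm, then $\tO(d^{2/3}LR/\epsilon)$ queries suffice. If they are measured in an arbitrary known norm, then $\mO(d^{9/10}LR/\epsilon)$ queries suffice.
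\end{theorem}

In the Euclidean case this beats every classical first-order algorithm whenever
\[
(LR/\epsilon)^{5/3}\ll d\ll(LR/\epsilon)^{5/2}.
\]
At $d=(LR/\epsilon)^2$ the comparison is $\mO(d^{9/10})$ against $\Omega(d)$. At constant relative accuracy the number of queries is sublinear in $d$ for every norm, whereas classical algorithms need $\Omega(d)$ queries for $\ell_\infty$.

\paragraph{Stochastic zeroth-order optimization.}
Sidford and Zhang~\cite{SZ23} pointed out that Jordan's algorithm does not directly handle function values with external noise, and proposed this setting for future work. Our algorithm uses $f$ only through phases, so it extends to that setting.

\begin{theorem}[Informal version of Theorem~\ref{thm:noisy}]\label{thm:noisy-informal}
Given a $(\sigma,\delta)$-QSEO with $\delta$ a polylogarithmic factor below $\epsilon^2/(dLR)$, Problem~\ref{prob:CO} can be solved with $\tO(d^{2/5}LR/\epsilon+d\sigma LR/\epsilon^2)$ queries.
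\end{theorem}

In particular, noise of magnitude $\sigma\leq\epsilon d^{-3/5}$ costs only logarithmic factors.

\paragraph{Practicality.}
All of our bounds concern query complexity. The unitary applied between queries comes from an equality of Gram matrices, and we do not show that it has a small circuit. We also do not claim that the exponents $2/5$ and $2/3$ are optimal.

\subsection{Additional related work}

\paragraph{Quantum Hamiltonian descent.}
Leng, Hickman, Li and Wu~\cite{LHLW23} introduced quantum Hamiltonian descent. They analyzed it with a quantum version of the Lyapunov function for accelerated gradient flow~\cite{SBC16}. The work closest to ours is that of Chakrabarti et al.~\cite{Cha25}, who treat Lipschitz convex functions and simulate the dynamics with $\tO(d^{3/2}(LR/\epsilon)^2)$ queries. Under assumptions on the cost of Hamiltonian simulation, they argue that this approach needs $\widetilde\Omega(d/\epsilon^2)$ queries. Our dynamics and Lyapunov function come from these works, up to a change of time variable and a smoothing schedule. Our contribution is Theorem~\ref{thm:sim}, which simulates convex potentials far below that cost.

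\paragraph{Smoothing and structured speedups.}
Duchi, Bartlett and Wainwright~\cite{DBW12} combined Gaussian smoothing with acceleration to reduce the number of parallel rounds. Their total number of queries remains of order $\epsilon^{-2}$. Garg et al.~\cite{GKNS21} found a quadratic quantum speedup for one particular family of classically hard functions.

\paragraph{Technical antecedents.}
We turn identities between inner products into algorithms using the state conversion framework of Lee et al.~\cite{LMRSS11}, in the form given by Belovs and Yolcu~\cite{BY23}. Our commuting surrogates for position and momentum are those of the joint measurement of Arthurs and Kelly~\cite{AK65}. Our telescoping bound on the curvature met by the wave function is in the spirit of Morawetz estimates~\cite{Mor68}.

\subsection{Paper organization}
Section~\ref{sec:sim} proves the simulation theorem. Section~\ref{sec:descent} applies it to convex optimization, and Section~\ref{sec:noise} extends the algorithm to noisy values. Section~\ref{sec:lower} gives the classical lower bounds that complete the separations. Section~\ref{sec:conclusion} lists open problems.

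\section{Quantum simulation of convex potentials}\label{sec:sim}

We use two groups of standard facts. First, let $f$ be convex and $L$-Lipschitz, and let $a>0$. Then $f_a$ is convex, $L$-Lipschitz and smooth, and all its derivatives of positive order are bounded. Moreover, $\partial_af_a=\frac12\Tr\nabla^2f_a\geq0$, and $s\mapsto f_{s^2}(\x)$ is convex. Second, let $V$ be such a potential and let $\lambda$ be bounded and piecewise continuous. Then the Schr\"odinger equation
\begin{equation}\label{eqn:schrodinger}
i\hbar\,\partial_t\psi_t=\Big(\tfrac12|P|^2+\lambda(t)V(X)\Big)\psi_t
\end{equation}
has a unitary propagator that preserves the Schwartz space~\cite{Fuj80}. This justifies the differentiations and integrations by parts below.

\begin{problem}[Convex potential simulation]\label{prob:sim}
Fix positive $\hbar,\rho,T,\Lambda,L,p,\Gamma$, a continuous $\lambda\colon[0,T]\to[0,\Lambda]$, and a family $\cF$ of $L$-Lipschitz convex functions. For each $f\in\cF$, let the wave functions $\psi^f_t$ solve \eqref{eqn:schrodinger} with $V=f_{2\rho^2}$. Assume that
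\begin{enumerate}
\item $\|P\psi_t^f\|\leq p$ for all $t\in[0,T]$, and
\item $\ip{\phi}{(\partial_af_a)\phi}\leq\Gamma$ for all $a\in[\rho^2,4\rho^2]$ and all wave functions $\phi$ with $\|P\phi\|\leq p$.
\end{enumerate}
Given $\psi_0^f$ and a QEO for $f$, prepare $\psi_T^f$, together with a fixed auxiliary state, to error $1/10$.
\end{problem}

The second assumption always holds with $\Gamma=Lp/\hbar$, because integration by parts gives
\begin{equation}\label{eqn:Gamma}
\ip{\phi}{(\partial_af_a)\phi}=-\re\int\overline\phi\,\nabla f_a\cdot\nabla\phi\leq L\|P\phi\|/\hbar .
\end{equation}

We express the cost of a simulation through the following object, which is a feasible solution of an adversary program~\cite{LMRSS11,BY23}. Call a linear functional $A(f)=\sum_{j=1}^5c_jf(\y_j)$ with real coefficients a \emph{test}, and call $|A|:=\sum_j|c_j|$ its size.

\begin{definition}[Certificate]\label{defn:cert}
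A \emph{certificate} for a kernel $K\colon\cF\times\cF\to\mathbb C$ consists of a measure $\mu$ on an index set, tests $A_\zeta$ that depend only on the index $\zeta$, and functions $u_f,v_f\in L^2(\mu)$, such that
\[
K(f,g)=\int\overline{u_f(\zeta)}\,v_g(\zeta)\big(1-e^{iA_\zeta(f-g)}\big)\,\dd\mu(\zeta)\qquad\text{for all }f,g\in\cF.
\]
Its \emph{weight at $f$} is $\frac12\int(|u_f|^2+|v_f|^2)\,\dd\mu$, and its \emph{weight} is the supremum of this over $f$. It has \emph{scale} $\beta$ if, for all $f$ and all $s\geq0$, the indices with $|A_\zeta|>s\beta$ carry at most a fraction $C_0e^{-c_0\sqrt s}$ of the weight at $f$. Here $C_0,c_0>0$ are suitable absolute constants.
\end{definition}

Taking the disjoint union of index sets gives a certificate for a sum of kernels. The weights at each $f$ add, and the scale is the largest of the scales. The scale is needed only in Section~\ref{sec:noise}.

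\begin{theorem}\label{thm:sim}
In Problem~\ref{prob:sim}, let $n$ be a positive integer such that $h:=T/n$ satisfies
\begin{equation}\label{eqn:conditions}
\frac{\Lambda L\rho h}{\hbar}\leq1,\qquad \frac{\Lambda\hbar\Gamma h^3}{\rho^2}\leq1,\qquad \hbar h\leq\rho^2 .
\end{equation}
Then the kernel $\ip{\psi_0^f}{\psi_0^g}-\ip{\psi_T^f}{\psi_T^g}$ has a certificate of scale $\beta:=\Lambda h/\hbar$ and weight at most $W=\mO(n+\Lambda Lph^2/\hbar)$. Consequently, Algorithm~\ref{algo:convert} solves Problem~\ref{prob:sim} with $\mO(W)$ queries.
\end{theorem}

The idea is as follows. Over a step of length $h$, the particle moves nearly along a segment. If $f$ were affine on that segment, a constant number of queries would give the accumulated phase, however large it is. There are two corrections. The first comes from averaging over the Gaussian, and its size is governed by the standard deviation $\mO(L\rho)$, which has no factor of $d$. The second is the deviation of $f$ from its affine interpolant. Convexity bounds this deviation by second differences, and these telescope along the evolution, up to small errors.

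\subsection{From certificates to algorithms}

The next lemma is essentially due to Belovs and Yolcu~\cite{BY23}. We include the proof because we work in infinite dimensions and need a robustness statement.

\begin{algorithm}[ht]
\caption{State conversion from a certificate}\label{algo:convert}
\DontPrintSemicolon
\KwIn{A state $\psi_0^f\in\mathcal H$ and a certificate of weight at most $W$}
Let $\mathcal K$, $Q_f$ and $U$ be as in the proof of Lemma~\ref{lem:convert}, and set $N\leftarrow\lceil400W\rceil$\;
Prepare $\big(N^{-1/2}\sum_{j=1}^N\ket{j}\otimes\psi_0^f\big)\oplus0$ in $(\mathbb C^N\otimes\mathcal H)\oplus\mathcal K$\;
\For{$j=1,\dots,N$}{
Apply $Q_f$ to $\mathcal K$, and then apply $U$ to $(\ket j\otimes\mathcal H)\oplus\mathcal K$\;
}
\Return the resulting state\;
\end{algorithm}

\begin{lemma}\label{lem:convert}
Let $\psi_0^f,\psi_T^f$ be unit vectors in a Hilbert space $\mathcal H$. Suppose that $\ip{\psi_0^f}{\psi_0^g}-\ip{\psi_T^f}{\psi_T^g}$ has a certificate of weight at most $W$. Then Algorithm~\ref{algo:convert} makes $10N$ queries, and its output is within $1/10$ of $N^{-1/2}\sum_j\ket j\otimes\psi_T^f$.

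Suppose further that $Q_f$ is replaced by a unitary $\widetilde Q$, possibly with ancillas, such that $\|(\widetilde Q-Q_f)w_f\|\leq\epsilon'$ for the vector $w_f$ defined below. Then the error grows by at most $\sqrt N\epsilon'$.
\end{lemma}

\begin{proof}
Call the kernel $K$, and let $O_f$ be multiplication by $e^{-iA_\zeta(f)}$ on $L^2(\mu)$. The certificate says that $K(f,g)=\ip{u_f}{(I-O_f^*O_g)v_g}$. Since $K(f,g)=\overline{K(g,f)}$, the same identity holds with $u$ and $v$ exchanged. Put $w_f^\pm=(u_f\pm v_f)/2$. Averaging the two identities gives
\[
K(f,g)=\ip{w_f^+}{(I-O_f^*O_g)w_g^+}-\ip{w_f^-}{(I-O_f^*O_g)w_g^-}.
\]
On $\mathcal K=L^2(\mu)\oplus L^2(\mu)\oplus\ell_2$ define $Q_f=O_f\oplus O_f^*\oplus I$ and $w_f=w_f^+\oplus O_fw_f^-\oplus0$. The squared amplitude of $w_f$ at index $\zeta$ is $(|u_f(\zeta)|^2+|v_f(\zeta)|^2)/2$, so $\|w_f\|^2\leq W$. The last display becomes
\[
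\ip{\psi_0^f}{\psi_0^g}+\ip{Q_fw_f}{Q_gw_g}=\ip{\psi_T^f}{\psi_T^g}+\ip{w_f}{w_g}.
\]
Hence a single isometry maps $\psi_0^f\oplus Q_fw_f$ to $\psi_T^f\oplus w_f$ for every $f$. All our spaces are separable, and the summand $\ell_2$ is orthogonal to the domain and range of this isometry. It therefore extends to a unitary $U$, which does not depend on the input.

Suppose that the vector $w_f/\sqrt N\in\mathcal K$ were added to the initial state. Iteration $j$ would then replace $\psi_0^f$ by $\psi_T^f$ in the $j$th slot and restore the added vector exactly. Removing it from the initial and final vectors costs at most $2\sqrt{W/N}\leq1/10$. In this ideal run, each call to $Q_f$ acts on $w_f/\sqrt N$. Replacing the $N$ calls one at a time therefore costs at most $N\epsilon'/\sqrt N$. Finally, we implement $Q_f$ by computing five values of $f$, applying a phase, and uncomputing the values.
\end{proof}

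\subsection{A commuting representation of the potential}

Along the free motion, the potential is $V(X+sP)$, and these operators do not commute for different $s$. We represent them all as compressions of multiplication operators on one larger space.

Put $\nu=\hbar/(2\rho)$. Let $\Phi(\x',\w)$ be the square root of the density of $\mathcal N(0,\rho^2I_d)\otimes\mathcal N(0,I_d)$. Let $X'$ and $P'$ be position and momentum for the variable $\x'$. By the formula for the free evolution of a Gaussian, $X'-sP'$ has distribution $\mathcal N(0,(\rho^2+s^2\nu^2)I_d)$ in the state $\Phi$.

On functions of $(\x,\x',\w)$, replace the variable $\x'$ by $\q=\x+\x'$. Then take the unitary Fourier transform in $\x$, with kernel proportional to $e^{-i\rr\cdot\x/\hbar}$. This unitary map preserves the Schwartz space. It turns $X+X'$ into multiplication by $\q$, and $P-P'$ into multiplication by $\rr$. We write $\cJ\phi$ for the image of $\phi\otimes\Phi$. Thus $\cJ$ is an isometry into the square-integrable functions of $(\q,\rr,\w)$, and it does not depend on $f$.

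\begin{lemma}\label{lem:lift}
Let $f$ be $L$-Lipschitz, let $s,m\in\R$, and put $a=\rho^2+s^2\nu^2+m^2$. For every wave function $\phi$,
\[
f(\q+s\rr+m\w)\,\cJ\phi=\cJ f_a(X+sP)\phi+\eta,
\]
where $\eta$ is orthogonal to the range of $\cJ$ and $\|\eta\|\leq L\sqrt a$.
\end{lemma}

\begin{proof}
In the original variables, $\q+s\rr+m\w$ is the operator $(X+sP)+(X'-sP')+m\w$. Apply the product unitary $e^{-is|P|^2/(2\hbar)}\otimes e^{is|P'|^2/(2\hbar)}$. The state becomes a product $\tilde\phi(\x)\tilde\Phi(\x',\w)$. The operator becomes multiplication by $\x+\z$, where $\z=\x'+m\w$ has distribution $\mathcal N(0,aI_d)$ under $|\tilde\Phi|^2$. In this representation
\[
\eta=\big(f(\x+\z)-f_a(\x)\big)\,\tilde\phi(\x)\,\tilde\Phi(\x',\w).
\]
For each $\x$, the first factor has mean zero under $|\tilde\Phi|^2$, which gives the orthogonality. Its variance is at most $L^2a$ by the Gaussian Poincar\'e inequality, which gives the norm bound.
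\end{proof}

For the rest of this section, assume \eqref{eqn:conditions}. Extend each $\psi_t^f$ beyond $[0,T]$ by setting $\lambda=0$ there. Free evolution conserves $\|P\psi\|$, so the momentum bound persists. Fix the start $t\in\{0,h,\dots,T-h\}$ of a step.

The third condition in \eqref{eqn:conditions} says that $2h\nu\leq\rho$. For $|s|\leq2h$ we may therefore define
\[
m_s=\sqrt{\rho^2-s^2\nu^2},\qquad \y_s=\q+s\rr+m_s\w,\qquad \phi_s^f=e^{is|P|^2/(2\hbar)}\psi_{t+s}^f,\qquad \Psi_s^f=\cJ\phi_s^f .
\]
The choice of $m_s$ makes the variance in Lemma~\ref{lem:lift} equal to $2\rho^2$ for all $s$. Write $\lambda_s=\lambda(t+s)$. By \eqref{eqn:schrodinger} we have $i\hbar\partial_s\phi_s^f=\lambda_sf_{2\rho^2}(X+sP)\phi_s^f$, so Lemma~\ref{lem:lift} yields
\begin{equation}\label{eqn:lifted}
i\hbar\,\partial_s\Psi_s^f=\lambda_s\big(f(\y_s)\Psi_s^f-\eta_s^f\big),\qquad \eta_s^f\perp\operatorname{range}\cJ,\qquad\|\eta_s^f\|\leq\sqrt2L\rho .
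\end{equation}

Next we interpolate $f$ along the curve $\y_s$. Let $\bb_1=2h\rr$ and $\bb_2=-2(\rho-m_h)\w$. For $s\in[0,h]$ we have $\y_s=\y_0+\alpha_1\bb_1+\alpha_2\bb_2$, where
\[
\alpha_1=\frac{s}{2h}\in[0,\tfrac12],\qquad\alpha_2=\frac{\rho-m_s}{2(\rho-m_h)}\in[0,\tfrac12].
\]
Define the following tests, all of which depend on $(\q,\rr,\w)$:
\begin{align*}
\ell_s(f)&=f(\y_0)+\sum_{j=1}^2\alpha_j\big(f(\y_0+\bb_j)-f(\y_0)\big), &
S_s(f)&=\frac1\hbar\int_0^s\lambda_{s'}\ell_{s'}(f)\,\dd s',\\
B(f)&=\sum_{j=1}^2\big(f(\y_0+\bb_j)-2f(\y_0)+f(\y_0-\bb_j)\big), &
E_s(f)&=\ell_s(f)-f(\y_s).
\end{align*}
Their sizes satisfy $|S_s|\leq\beta$, $|B|\leq8$ and $|E_s|\leq2$. Any linear combination of $S_s$ and $B$ uses only the five points $\y_0,\y_0\pm\bb_1,\y_0\pm\bb_2$, so it is also a test.

\begin{lemma}\label{lem:interp}
If $f$ is convex and $s\in[0,h]$, then $0\leq E_s(f)\leq B(f)$.
\end{lemma}

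\begin{proof}
The lower bound is Jensen's inequality. For the upper bound, take a subgradient $\mathbf g$ at $\y_0$. Then $\mathbf g\cdot\bb_j\geq f(\y_0)-f(\y_0-\bb_j)$, and hence
\[
f(\y_s)\geq f(\y_0)+\sum_j\alpha_j\big(f(\y_0)-f(\y_0-\bb_j)\big).
\]
Subtract this from $\ell_s(f)$. The claim follows because $\alpha_j\leq1$ and both second differences in $B(f)$ are nonnegative.
\end{proof}

\subsection{Query complexity of the simulation}

We first bound the cost of one step by the expected value of $B(f)$.

\begin{lemma}\label{lem:step}
The kernel $K_t(f,g)=\ip{\psi_t^f}{\psi_t^g}-\ip{\psi_{t+h}^f}{\psi_{t+h}^g}$ has a certificate of scale $\beta$ whose weight at $f$ is
\[
\mO\Big(1+\frac\beta h\int_0^h\ip{\Psi_s^f}{B(f)\Psi_s^f}\,\dd s\Big).
\]
\end{lemma}

\begin{proof}
We fix two functions of one variable. Let $\vartheta\geq0$ be supported on $[1,2]$ with $\int\vartheta^2=1$. Let $\vartheta_1$ be compactly supported, with $\vartheta_1(x)=-x$ on $[-1,1]$. We choose both in the Gevrey class of order two, for example by building them from the bump $e^{-1/(1-x^2)}$. Their Fourier transforms then decay like $e^{-\Omega(\sqrt{|\xi|})}$. By Plancherel's theorem, Fourier inversion and $\vartheta_1(0)=0$, there are a probability density $k_0$ and an integrable complex function $k_1$, both with this decay, such that
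\begin{align}
\chi(x-x'):=\int\vartheta(c-x)\vartheta(c-x')\,\dd c&=\int e^{i\xi(x-x')}k_0(\xi)\,\dd\xi &&(x,x'\in\R),\label{eqn:chi}\\
x&=\int(1-e^{i\xi x})k_1(\xi)\,\dd\xi &&(|x|\leq1).\label{eqn:linear}
\end{align}

For $f,g\in\cF$, define two functions of $(\q,\rr,\w)$:
\[
G_s=\overline{\Psi_s^f}\,\Psi_s^g,\qquad \omega_s=e^{-iS_s(f-g)}\,\chi\big(\beta B(f-g)\big).
\]
The first factor of $\omega_s$ cancels the phase of the interpolant. The second vanishes unless $B(f)$ and $B(g)$ are close. Below, an integral with no differential is over $(\q,\rr,\w)$. Since $\cJ$ and the free evolution are isometries that do not depend on the input, $K_t(f,g)=\int G_0-\int G_h$.

By \eqref{eqn:lifted} and the definition of $E_s$,
\[
\partial_s(\omega_sG_s)=\frac{i\lambda_s}{\hbar}\,\omega_s\Big(-E_s(f-g)\,G_s+\overline{\Psi_s^f}\,\eta_s^g-\overline{\eta_s^f}\,\Psi_s^g\Big).
\]
Both $\Psi_s^f$ and $\Psi_s^g$ lie in the range of $\cJ$, so $\int\overline{\Psi_s^f}\eta_s^g=\int\overline{\eta_s^f}\Psi_s^g=0$. Integrating the last display therefore gives the exact identity
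\begin{align}
K_t(f,g)={}&\int(1-\omega_0)G_0-\int(1-\omega_h)G_h\label{eqn:T1}\\
&+\int_0^h\frac{i\lambda_s}\hbar\Big[\int(1-\omega_s)\big(\overline{\Psi_s^f}\,\eta_s^g-\overline{\eta_s^f}\,\Psi_s^g\big)\Big]\dd s\label{eqn:T2}\\
&+\int_0^h\frac{i\lambda_s}\hbar\Big[\int\omega_s\,E_s(f-g)\,G_s\Big]\dd s.\label{eqn:T3}
\end{align}
We give certificates for the three lines. Every index includes $(\q,\rr,\w)$ with Lebesgue measure.

\emph{The endpoint terms \eqref{eqn:T1}.} By \eqref{eqn:chi},
\begin{equation}\label{eqn:omega}
1-\omega_s=\int\big(1-e^{i(\xi\beta B-S_s)(f-g)}\big)k_0(\xi)\,\dd\xi .
\end{equation}
For $s\in\{0,h\}$, use the tests $\xi\beta B-S_s$ and the measure $k_0(\xi)\dd\xi$, with $u_f=\Psi_s^f$ and $v_f=\pm\Psi_s^f$. Each of the two terms has weight $1$.

\emph{The averaging terms \eqref{eqn:T2}.} Use \eqref{eqn:omega} again, with the measure $(\lambda_sL\rho/\hbar)\,k_0(\xi)\,\dd s\,\dd\xi$. For the first product take $u_f=\Psi_s^f$ and $v_f=i\eta_s^f/(L\rho)$. For the second take $u_f=\eta_s^f/(L\rho)$ and $v_f=-i\Psi_s^f$. By \eqref{eqn:lifted}, each has weight at most $\frac32\beta L\rho$. This is at most $\frac32$ by the first condition in \eqref{eqn:conditions}.

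\emph{The interpolation term \eqref{eqn:T3}.} Expand $\chi$ as the integral over $c$ in \eqref{eqn:chi}. If the product $\vartheta(c-\beta B(f))\,\vartheta(c-\beta B(g))$ is nonzero, then $\beta B(f)$ and $\beta B(g)$ both lie in $[c-2,c-1]$. Lemma~\ref{lem:interp} then gives $c\geq1$ and $|\beta E_s(f-g)/c|\leq1$. We may thus apply \eqref{eqn:linear} to obtain
\[
\omega_sE_s(f-g)=e^{-iS_s(f-g)}\int_1^\infty\!\!\int\frac c\beta\,\vartheta(c-\beta B(f))\,\vartheta(c-\beta B(g))\big(1-e^{i\xi\beta E_s(f-g)/c}\big)k_1(\xi)\,\dd\xi\,\dd c .
\]
Use the tests $\xi\beta E_s/c$, the measure $\frac{\lambda_s}{\hbar\beta}|k_1(\xi)|\,\dd s\,\dd c\,\dd\xi$, and
\[
u_f=\sqrt c\;\vartheta(c-\beta B(f))\,e^{iS_s(f)}\,\Psi_s^f,\qquad v_f=ie^{i\arg k_1(\xi)}u_f .
\]
We have $\lambda_s/(\hbar\beta)\leq1/h$, and $c\leq2+\beta B(f)$ on the support of $u_f$. So the weight at $f$ is at most
\[
\frac{\|k_1\|_{L^1}}{h}\int_0^h\big(2+\beta\ip{\Psi_s^f}{B(f)\Psi_s^f}\big)\,\dd s .
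\]

In all three cases, the tests have size at most $\beta(1+8|\xi|)$, and $|u_f|$ and $|v_f|$ do not depend on $\xi$. The decay of $k_0$ and $k_1$ therefore shows that the scale is $\beta$.
\end{proof}

We now compare the expectation of $B(f)$ with a second difference along the true evolution. Fix $f$ and drop it from the superscripts. Write $V=f_{2\rho^2}$ and $\bar V(t)=\ip{\psi_t}{V\psi_t}$.

\begin{lemma}\label{lem:curvature}
For every $s\in[0,h]$,
\[
\beta\ip{\Psi_s}{B(f)\Psi_s}\leq\beta\big(\bar V(t+2h)-2\bar V(t)+\bar V(t-2h)\big)+54 .
\]
\end{lemma}

\begin{proof}
Write $V_{s'}=V(X+s'P)$. By Lemma~\ref{lem:lift}, each value of $f$ that occurs in $B(f)$ has an expectation of the form $\ip{\phi_s}{f_a(X+s'P)\phi_s}$. With $\bar m=\rho-m_h$, the parameters are
\[
\begin{array}{c|ccc}
\text{point}&\y_0&\y_0\pm\bb_1&\y_0\pm\bb_2\\ \hline
s'&0&\pm2h&0\\
a&2\rho^2&2\rho^2+4h^2\nu^2&\rho^2+(\rho\mp2\bar m)^2
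\end{array}
\]
We have $0\leq\bar m\leq h^2\nu^2/\rho\leq\rho/4$. Hence all these variances lie in $[\rho^2,4\rho^2]$, and their distances from $2\rho^2$ sum to at most $24h^2\nu^2$.

The operator $f_a(X+s'P)$ is conjugate to $f_a(X)$ by a free evolution, which preserves $\|P\phi_s\|\leq p$. The second assumption of Problem~\ref{prob:sim} therefore lets us replace each variance by $2\rho^2$, at a cost of $\Gamma$ times the change. This gives
\begin{equation}\label{eqn:B1}
\ip{\Psi_s}{B(f)\Psi_s}\leq\ip{\phi_s}{(V_{2h}-2V_0+V_{-2h})\phi_s}+24h^2\nu^2\Gamma .
\end{equation}
The second condition in \eqref{eqn:conditions} gives $24\beta h^2\nu^2\Gamma=6\Lambda\hbar\Gamma h^3/\rho^2\leq6$.

It remains to replace $\ip{\phi_s}{V_{s'}\phi_s}$ by $\ip{\phi_{s'}}{V_{s'}\phi_{s'}}=\bar V(t+s')$. Let $|s'|,|s''|\leq2h$, and let $\phi$ be a wave function. The inner product of $f(\y_{s'})\cJ\phi$ with $f(\y_{s''})\cJ\phi$ is real. By Lemma~\ref{lem:lift}, it differs from $\ip{V_{s'}\phi}{V_{s''}\phi}$ by an inner product of two vectors of norm at most $\sqrt2L\rho$. Consequently,
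\[
\Big|\frac{\dd}{\dd s''}\ip{\phi_{s''}}{V_{s'}\phi_{s''}}\Big|
=\frac{2\lambda_{s''}}\hbar\big|\im\ip{V_{s'}\phi_{s''}}{V_{s''}\phi_{s''}}\big|
\leq\frac{4\Lambda L^2\rho^2}\hbar .
\]
Since $|s-s'|\leq3h$, each replacement costs at most $12\beta L^2\rho^2$. The coefficients in \eqref{eqn:B1} have absolute sum $4$. After multiplying by $\beta$, the total cost is at most $48(\beta L\rho)^2\leq48$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sim}]
Add the certificates of Lemma~\ref{lem:step} over $t=kh$ for $k=0,\dots,n-1$. Put $D_k=\bar V((k+2)h)-\bar V(kh)$. By Lemma~\ref{lem:curvature}, the total weight at $f$ is at most a constant times
\[
55n+\beta\sum_{k=0}^{n-1}(D_k-D_{k-2})=55n+\beta\,(D_{n-1}+D_{n-2}-D_{-1}-D_{-2}).
\]
By \eqref{eqn:schrodinger}, $|\bar V'(t)|=|\re\ip{\nabla V\psi_t}{P\psi_t}|\leq Lp$, so $|D_k|\leq2hLp$. The weight is therefore $\mO(n+\beta hLp)=\mO(n+\Lambda Lph^2/\hbar)$. Lemma~\ref{lem:convert} gives the algorithm.
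\end{proof}

\section{Quantum smoothed Hamiltonian descent}\label{sec:descent}

We now apply Theorem~\ref{thm:sim} to Problem~\ref{prob:CO}. To cover several geometries at once, we suppose that we know a number $\Delta\in[LR/\sqrt d,\,LR]$ such that
\begin{equation}\label{eqn:Delta}
f(\mathbf 0)-f^*\leq\Delta\qquad\text{and}\qquad f_{R^2/d}(\x)\leq f(\x)+\Delta\quad\text{for all }\x .
\end{equation}
The choice $\Delta=LR$ is always valid. We may assume that $\epsilon\leq\Delta$, since otherwise $\mathbf 0$ is $\epsilon$-optimal.

\begin{theorem}[Formal version of Theorem~\ref{thm:informal}]\label{thm:main}
Under \eqref{eqn:Delta}, Algorithm~\ref{algo:descent} solves Problem~\ref{prob:CO} with $\mO(M\Delta/\epsilon)$ queries, where
\[
M:=\min\Big\{d^{2/5}(LR/\Delta)^{3/5},\ d^{5/12}(LR/\Delta)^{1/2}\Big\}.
\]
\end{theorem}

Replacing $f(\x)$ by $f(R\x)/\Delta$, we assume from now on that $R=\Delta=1$. Then $1\leq L\leq\sqrt d$, and both expressions in the definition of $M$ satisfy
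\begin{equation}\label{eqn:M}
dL^2\leq M^3\qquad\text{and}\qquad M\leq\sqrt d\,L .
\end{equation}
Set $\hbar=1/d$ and $J=\lceil\log_2(100/\epsilon)\rceil$. For $j=1,\dots,J$, let
\[
\tau_j=2^{-j},\qquad\gamma_j=2^{(j-J)/4},\qquad\rho_j=\frac{\gamma_j\tau_jM}{2dL},\qquad n_j=\Big\lceil\frac{4M}{\gamma_j^2\tau_j}\Big\rceil .
\]
The radii $\rho_j$ decrease with $j$, and \eqref{eqn:M} gives $\rho_j\leq\gamma_j\tau_j/(2\sqrt d)\leq1/(4\sqrt d)$.

Write $\tau=1-t$, and call the time interval on which $\tau_j\leq\tau\leq2\tau_j$ \emph{epoch $j$}. Define $\psi_t^f$ for $t\in[0,1-\tau_J]$ by
\begin{equation}\label{eqn:QHD}
\psi_0(\x)=(\pi\hbar)^{-d/4}e^{-\|\x\|^2/(2\hbar)},\qquad
i\hbar\,\partial_t\psi_t^f=\Big(\tfrac12|P|^2+\tau^{-3}f_{2\rho_j^2}(X)\Big)\psi_t^f\quad\text{in epoch }j .
\end{equation}

\begin{algorithm}[ht]
\caption{Quantum smoothed Hamiltonian descent (Q-SHD)}\label{algo:descent}
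\DontPrintSemicolon
\KwIn{A QEO for $f$, normalized so that $R=\Delta=1$, and an accuracy $\epsilon$}
\KwOut{An $\epsilon$-optimal point of $f$}
For each epoch $j$ of \eqref{eqn:QHD}, form the certificate of Theorem~\ref{thm:sim} with $n_j$ steps\;
Run Algorithm~\ref{algo:convert} on $\psi_0$ with the sum of these $J$ certificates\;
Measure the position and \Return it (return $\mathbf 0$ if the state is found in $\mathcal K$)\;
\end{algorithm}

The certificates are formed for the whole family of admissible functions, so the first line makes no queries. To prove Theorem~\ref{thm:main}, we first bound the effect of smoothing. We then show that the dynamics converge and that their momentum stays bounded.

\begin{lemma}\label{lem:smoothing}
For $0<a\leq1/d$ we have $f\leq f_a\leq f+\sqrt{ad}$. For $0<a\leq1/(4d)$ we have $\partial_af_a\leq\sqrt{d/a}$.
\end{lemma}

\begin{proof}
Fix $\x$. On $s\geq0$, the function $s\mapsto f_{s^2}(\x)-f(\x)$ is convex and nondecreasing, and it vanishes at $0$. By \eqref{eqn:Delta} it is at most $1$ at $s=d^{-1/2}$. This gives the first claim. It also shows that the slope is at most $2\sqrt d$ for $s\leq d^{-1/2}/2$. Dividing the slope by $2s$ gives the second claim.
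\end{proof}

The next lemma adapts the Lyapunov argument of~\cite{LHLW23,Cha25}.

\begin{lemma}\label{lem:lyapunov}
For all $t\in[0,1-\tau_J]$, the solution of \eqref{eqn:QHD} satisfies
\[
\ip{\psi_t^f}{f\psi_t^f}-f^*\leq10\tau\qquad\text{and}\qquad\|P\psi_t^f\|\leq9/\tau .
\]
\end{lemma}

\begin{proof}
Write $\psi=\psi_t^f$, and let $V=f_{2\rho_j^2}$ in epoch $j$. Define
\[
Y=X-\x^*,\qquad Z=Y+\tau P,\qquad\cE(t)=\tfrac12\|Z\psi\|^2+\tau^{-1}\big(\ip{\psi}{V\psi}-f^*\big).
\]
Both terms of $\cE$ are nonnegative. Let $H$ be the Hamiltonian in \eqref{eqn:QHD}. Then $\frac i\hbar[H,X]=P$ and $\frac i\hbar[H,P]=-\tau^{-3}\nabla V$, so $\partial_tZ+\frac i\hbar[H,Z]=-\tau^{-2}\nabla V$. Within epoch $j$ it follows that
\begin{align*}
\cE'(t)&=-\tau^{-2}\re\ip{\nabla V\psi}{Z\psi}+\tau^{-1}\re\ip{\nabla V\psi}{P\psi}+\tau^{-2}\big(\ip{\psi}{V\psi}-f^*\big)\\
&=\tau^{-2}\int\big(V(\x)+\nabla V(\x)\cdot(\x^*-\x)-f^*\big)|\psi(\x)|^2\,\dd\x\\
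&\leq\tau^{-2}\big(V(\x^*)-f^*\big),
\end{align*}
where the last step uses convexity. By Lemma~\ref{lem:smoothing}, $V(\x^*)-f^*\leq\sqrt{2d}\,\rho_j\leq\gamma_j\tau_j$. The epoch has length $\tau_j$, so $\cE$ grows by at most $\gamma_j$ during it. Between epochs $V$ can only decrease, and hence so can $\cE$.

Initially $\|X\psi_0\|^2=\|P\psi_0\|^2=1/2$. Since $\psi_0$ is real and even, $\|Z\psi_0\|^2=1+\|\x^*\|^2\leq2$. Also $\ip{\psi_0}{V\psi_0}=f_a(\mathbf 0)$ with $a=1/(2d)+2\rho_1^2\leq1/d$, and this is at most $f^*+2$ by \eqref{eqn:Delta}. Thus $\cE(0)\leq3$, and
\[
\cE(t)\leq3+\sum_{j=1}^J\gamma_j\leq3+\frac1{1-2^{-1/4}}\leq10 .
\]
Since $f\leq V$, the first claim follows. We also obtain $\|Z\psi\|^2\leq20$.

For the second claim, use $P=(Z-Y)/\tau$ to get
\[
\frac{\dd}{\dd t}\|Y\psi\|^2=2\re\ip{Y\psi}{P\psi}\leq\frac{\|Z\psi\|^2-\|Y\psi\|^2}{\tau}\leq\frac{20-\|Y\psi\|^2}\tau .
\]
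As $\|Y\psi_0\|^2\leq3/2$, we have $\|Y\psi\|^2\leq20$ at all times. Therefore $\|P\psi\|\leq2\sqrt{20}/\tau\leq9/\tau$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\cF$ be the family of all normalized inputs that satisfy \eqref{eqn:Delta}. By Lemma~\ref{lem:lyapunov}, epoch $j$ is an instance of Problem~\ref{prob:sim} with
\[
T=\tau_j,\qquad\Lambda=\tau_j^{-3},\qquad\rho=\rho_j,\qquad p=\frac9{\tau_j},\qquad\Gamma=\min\Big\{\frac{9dL}{\tau_j},\frac{\sqrt d}{\rho_j}\Big\}.
\]
The first bound in $\Gamma$ is \eqref{eqn:Gamma}. The second follows from Lemma~\ref{lem:smoothing}, because $4\rho_j^2\leq1/(4d)$.

The step length satisfies $h=\tau_j/n_j\leq\gamma_j^2\tau_j^2/(4M)$. Substituting this and using $\gamma_j\leq1$, we find
\[
\frac{\Lambda L\rho h}\hbar\leq\frac18,\qquad
\frac{\Lambda\hbar\Gamma h^3}{\rho^2}\leq\min\Big\{\frac{9d^2L^3}{16M^5},\frac{d^{5/2}L^3}{8M^6}\Big\},\qquad
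\frac{\hbar h}{\rho^2}\leq\frac{dL^2}{M^3}.
\]
The middle quantity is at most $1$, because either $M^5=d^2L^3$ or $M^6=d^{5/2}L^3$. The last is at most $1$ by \eqref{eqn:M}. So \eqref{eqn:conditions} holds. Again by \eqref{eqn:M},
\[
\frac{\Lambda Lph^2}\hbar\leq\frac{9dL}{16M^2}\leq M\leq n_j .
\]
Theorem~\ref{thm:sim} now gives a certificate for epoch $j$ of weight $\mO(n_j)$ and scale $\Lambda h/\hbar\leq2^Jd/M$.

The kernels of the epochs telescope to $1-\ip{\psi^f_{1-\tau_J}}{\psi^g_{1-\tau_J}}$. This kernel therefore has a certificate of weight at most $W$ and scale $\beta$, where
\begin{equation}\label{eqn:total}
W=\mO\Big(\sum_{j=1}^JM2^{(J+j)/2}\Big)=\mO\Big(\frac M\epsilon\Big),\qquad\beta=\mO\Big(\frac d{M\epsilon}\Big).
\end{equation}
By Lemma~\ref{lem:convert}, Algorithm~\ref{algo:descent} makes $\mO(M/\epsilon)$ queries. Its output distribution is within total variation distance $1/10$ of $|\psi^f_{1-\tau_J}|^2$. By Lemma~\ref{lem:lyapunov}, a sample from the latter has expected suboptimality at most $10\tau_J\leq\epsilon/10$. By Markov's inequality, the algorithm fails with probability at most $1/10+1/10$. Undoing the normalization gives the stated bound.
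\end{proof}

\begin{corollary}\label{cor:norms}
Let $f\colon\R^d\to\R$ be convex and $L_0$-Lipschitz in a known norm, with a minimizer of norm at most $R_0$. An $\epsilon$-optimal point can be found with probability at least $2/3$ using
\begin{enumerate}
\item $\mO(d^{2/5}L_0R_0/\epsilon)$ QEO queries for the Euclidean norm,
\item $\mO(d^{2/3}\log^{1/4}(2d)\,L_0R_0/\epsilon)$ QEO queries for the $\ell_\infty$ norm, and
\item $\mO(d^{9/10}L_0R_0/\epsilon)$ QEO queries for any norm.
\end{enumerate}
\end{corollary}

\begin{proof}
For the first claim, take $\Delta=LR$ in Theorem~\ref{thm:main}.

For the second, the Euclidean parameters are $L=L_0$ and $R=\sqrt dR_0$. A standard Gaussian vector satisfies $\E\|\z\|_\infty\leq\min\{\sqrt{2\log(2d)},\sqrt d\}$. Hence \eqref{eqn:Delta} holds with $\Delta$ equal to $L_0R_0$ times this minimum, and this $\Delta$ lies in $[LR/\sqrt d,LR]$. Theorem~\ref{thm:main} gives $\mO(d^{5/12}\sqrt{LR\Delta}/\epsilon)$ queries, which is the claimed bound.

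For the third, John's theorem gives linear coordinates in which the given norm of $\x$ lies between $\|\x\|$ and $\sqrt d\|\x\|$. Apply the first claim with $L=\sqrt dL_0$ and $R=R_0$.
\end{proof}

\section{Quantum stochastic zeroth-order optimization}\label{sec:noise}

In this section we run Algorithm~\ref{algo:descent} with noisy function values. Only the implementation of $Q_f$ changes.

\begin{theorem}[Formal version of Theorem~\ref{thm:noisy-informal}]\label{thm:noisy}
There is an absolute constant $c>0$ with the following property. In the setting of Theorem~\ref{thm:main}, replace the QEO by a $(\sigma,\delta)$-QSEO with
\[
\delta\leq\frac{c\,\epsilon^2}{d\Delta\log^2(2d\Delta/\epsilon)} .
\]
Then Problem~\ref{prob:CO} can be solved with $\tO(M\Delta/\epsilon+d\sigma\Delta/\epsilon^2)$ queries.
\end{theorem}

The proof uses block-Hamiltonian simulation~\cite{LC19,GSLW19}, in the following form. Suppose that a Hermitian operator $H$ is the block of a unitary obtained by starting and ending an ancilla in $\ket0$. Then $e^{-itH}$ can be implemented to error $\epsilon'\leq1/2$ with $\mO(|t|+\log(1/\epsilon'))$ controlled uses of that unitary and its inverse.

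\begin{lemma}\label{lem:phase}
Let $\Theta>0$ and $0<\epsilon'\leq1/2$. On inputs with $|\theta|\leq\Theta$, the map $\ket{\theta,\x}\to e^{-i\theta\tilde f(\x)}\ket{\theta,\x}$ can be implemented to error $\epsilon'$ with $\mO(\sigma\Theta+\log(1/\epsilon'))$ queries to a $(\sigma,\delta)$-QSEO.
\end{lemma}

\begin{proof}
Query once to obtain a value $v_0$ in superposition, and apply the phase $e^{-i\theta v_0}$. If $\sigma=0$, undoing the query completes the task.

Otherwise, consider the following unitary. It makes a second query, with value $v$. It then rotates a fresh qubit so that its amplitude on $\ket0$ is $\theta(v-v_0)/(2\sigma\Theta)$, which lies in $[-1,1]$. Finally it undoes the second query. The block of this unitary is multiplication by $\theta(\tilde f(\x)-v_0)/(2\sigma\Theta)$, and it can be controlled by controlling the rotation alone. Simulate this operator for time $2\sigma\Theta$. The total phase is then $e^{-i\theta\tilde f(\x)}$. It does not depend on $v_0$, so the first query can be undone.
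\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:noisy}]
Normalize $R=\Delta=1$. Take $W$ and $\beta$ from \eqref{eqn:total}, and let $N=\lceil400W\rceil$. By the definition of scale, there is a threshold $\Theta=\mO(\beta\log^2N)$ such that tests of size above $\Theta$ carry weight at most $1/(10^4N)$ at every $f$. By \eqref{eqn:total},
\[
N\Theta=\mO(d\epsilon^{-2}\log^2N).
\]
For small enough $c$, the assumption on $\delta$ thus gives $N\Theta\delta\leq1/40$.

Let $\widetilde Q$ act as the identity on indices with $|A_\zeta|>\Theta$. On the other indices, let it apply the five phases of the test by Lemma~\ref{lem:phase}, with $\epsilon'=1/(200N)$. Using $\tilde f$ in place of $f$ changes the total phase of such a test by at most $\Theta\delta$. Hence
\[
\sqrt N\,\|(\widetilde Q-Q_f)w_f\|\leq\frac2{100}+\sqrt{NW}\,(5\epsilon'+\Theta\delta)\leq\frac1{10}.
\]
By Lemma~\ref{lem:convert}, the failure probability of Algorithm~\ref{algo:descent} is now at most $3/10$. The number of queries is $\mO(N\sigma\Theta+N\log N)=\tO(d\sigma/\epsilon^2+M/\epsilon)$.
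\end{proof}

\section{Classical lower bounds}\label{sec:lower}

The classical lower bounds that we need are known~\cite{NY83,BGP17}. To make the separations self-contained, we give a short proof that follows~\cite{GKNS21}. For $k\leq d$, $a>0$ and $\z\in\{-1,1\}^k$, define
\[
F_\z(\x)=\max\Big\{-a,\ \max_{1\leq j\leq k}z_jx_j\Big\}.
\]
This function is convex, and it is $1$-Lipschitz in both the Euclidean and the $\ell_\infty$ norm. It is minimized at $-a\z$, padded with zeros.

\begin{proposition}\label{prop:classical}
There is a choice of subgradients for which the following holds. Any randomized algorithm that, for every $\z$, finds an $a/2$-optimal point of $F_\z$ with probability at least $2/3$ makes at least $k/6$ first-order queries in the worst case.
\end{proposition}

\begin{proof}
Choose $\z$ uniformly. On a query $\x$, scan the indices $j\leq k$ in order of decreasing $|x_j|$, revealing each $z_j$. Stop at the first index with $z_jx_j\geq0$. Then $F_\z(\x)=|x_j|$, and the oracle returns the subgradient $z_j\mathbf e_j$. If the scan never stops, all of $\z$ has been revealed. In both cases the answer depends only on revealed signs, and the other signs remain uniform.

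Each newly revealed sign stops the scan with probability at least $1/2$. So $Q$ queries reveal at most $2Q$ signs in expectation, and they reveal all $k$ signs with probability at most $2Q/k$. An $a/2$-optimal point has $z_jx_j<0$ for all $j\leq k$. If some sign is unrevealed, this has conditional probability at most $1/2$. The success probability is therefore at most $1/2+Q/k$, which forces $Q\geq k/6$.
\end{proof}

\begin{corollary}\label{cor:separation}
Let the Lipschitz constant and the radius be $1$.
\begin{enumerate}
\item In the Euclidean norm, for $\epsilon\leq1/2$, randomized algorithms need $\Omega(\min\{d,\epsilon^{-2}\})$ first-order queries. At $\epsilon=1/(2\sqrt d)$ they need at least $d/6$, while $\mO(d^{9/10})$ quantum evaluation queries suffice.
\item In the $\ell_\infty$ norm, at $\epsilon=1/2$, randomized algorithms need at least $d/6$ first-order queries, while $\tO(d^{2/3})$ quantum evaluation queries suffice.
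\end{enumerate}
\end{corollary}

\begin{proof}
For the first claim, apply Proposition~\ref{prop:classical} with $a=2\epsilon$ and $k=\min\{d,\lfloor1/(4\epsilon^2)\rfloor\}$. For the second, take $a=1$ and $k=d$. The upper bounds are those of Corollary~\ref{cor:norms}.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

We showed that, in a range of dimensions and accuracies, a quantum algorithm can minimize any Lipschitz convex function with polynomially fewer queries than every classical first-order method. The algorithm uses only function values and tolerates noise. The saving comes from a simulation of Schr\"odinger dynamics that pays for the curvature of a convex potential rather than for its size.

The exact quantum query complexity remains open. In the Euclidean case with $d=\epsilon^{-2}$, it lies between the $\widetilde\Omega(d^{1/2})$ implied by~\cite{GKNS21} and our $\mO(d^{9/10})$. Within our analysis, the obstacle to a bound of $d^{1/3}/\epsilon$ is the second condition in \eqref{eqn:conditions}, which comes from the noise in the commuting surrogate for momentum. We do not know whether that condition is necessary. It is also open whether the same query bounds can be achieved with polynomially many gates.

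\begin{thebibliography}{99}

\bibitem{AGGW20}
Joran van Apeldoorn, Andr\'as Gily\'en, Sander Gribling, and Ronald de Wolf, \emph{Convex optimization using quantum oracles}, Quantum \textbf{4} (2020), 220.

\bibitem{AK65}
E. Arthurs and J. L. Kelly, Jr., \emph{On the simultaneous measurement of a pair of conjugate observables}, Bell System Technical Journal \textbf{44} (1965), 725--729.

\bibitem{Aug26}
Brandon Augustino, Shouvanik Chakrabarti, Enrico Fontana, Dylan Herman, Junhyung Lyle Kim, Guneykan Ozgul, and Nadezhda Voronova, \emph{Near-optimal quantum lower bounds for convex optimization via Fourier rank}, 2026, arXiv:2609.09035.

\bibitem{BY23}
Aleksandrs Belovs and Duyal Yolcu, \emph{One-way ticket to Las Vegas and the quantum adversary}, 2023, arXiv:2301.02003.

\bibitem{BGP17}
G\'abor Braun, Crist\'obal Guzm\'an, and Sebastian Pokutta, \emph{Lower bounds on the oracle complexity of nonsmooth convex optimization via information theory}, IEEE Transactions on Information Theory \textbf{63} (2017), 4709--4724.

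\bibitem{CCLW20}
Shouvanik Chakrabarti, Andrew M. Childs, Tongyang Li, and Xiaodi Wu, \emph{Quantum algorithms and lower bounds for convex optimization}, Quantum \textbf{4} (2020), 221.

\bibitem{Cha25}
Shouvanik Chakrabarti, Dylan Herman, Jacob Watkins, Enrico Fontana, Brandon Augustino, Junhyung Lyle Kim, and Marco Pistoia, \emph{On speedups for convex optimization via quantum dynamics}, 2025, arXiv:2503.24332.

\bibitem{Chi26}
Andrew M. Childs, \emph{Quantum lower bounds for convex optimization and real matrix-vector query problems}, 2026, arXiv:2609.05679.

\bibitem{DBW12}
John C. Duchi, Peter L. Bartlett, and Martin J. Wainwright, \emph{Randomized smoothing for stochastic optimization}, SIAM Journal on Optimization \textbf{22} (2012), 674--701.

\bibitem{Fuj80}
Daisuke Fujiwara, \emph{Remarks on convergence of the Feynman path integrals}, Duke Mathematical Journal \textbf{47} (1980), 559--600.

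\bibitem{GKNS21}
Ankit Garg, Robin Kothari, Praneeth Netrapalli, and Suhail Sherif, \emph{No quantum speedup over gradient descent for non-smooth convex optimization}, ITCS, 2021, arXiv:2010.01801.

\bibitem{GSLW19}
Andr\'as Gily\'en, Yuan Su, Guang Hao Low, and Nathan Wiebe, \emph{Quantum singular value transformation and beyond: exponential improvements for quantum matrix arithmetics}, STOC, 2019, arXiv:1806.01838.

\bibitem{Jor05}
Stephen P. Jordan, \emph{Fast quantum algorithm for numerical gradient estimation}, Physical Review Letters \textbf{95} (2005), 050501.

\bibitem{LMRSS11}
Troy Lee, Rajat Mittal, Ben W. Reichardt, Robert \v{S}palek, and Mario Szegedy, \emph{Quantum query complexity of state conversion}, FOCS, 2011, arXiv:1011.3020.

\bibitem{LHLW23}
Jiaqi Leng, Ethan Hickman, Joseph Li, and Xiaodi Wu, \emph{Quantum Hamiltonian descent}, 2023, arXiv:2303.01471.

\bibitem{LZ22}
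Tongyang Li and Ruizhe Zhang, \emph{Quantum speedups of optimizing approximately convex functions with applications to logarithmic regret stochastic convex bandits}, NeurIPS, 2022, arXiv:2209.12897.

\bibitem{LC19}
Guang Hao Low and Isaac L. Chuang, \emph{Hamiltonian simulation by qubitization}, Quantum \textbf{3} (2019), 163.

\bibitem{MOSZ25}
Annie Marsden, Liam O'Carroll, Aaron Sidford, and Chenyi Zhang, \emph{Isotropic noise in stochastic and quantum convex optimization}, 2025, arXiv:2510.20745.

\bibitem{Mor68}
Cathleen S. Morawetz, \emph{Time decay for the nonlinear Klein--Gordon equation}, Proceedings of the Royal Society A \textbf{306} (1968), 291--296.

\bibitem{NY83}
Arkadi S. Nemirovski and David B. Yudin, \emph{Problem complexity and method efficiency in optimization}, Wiley, 1983.

\bibitem{SZ23}
Aaron Sidford and Chenyi Zhang, \emph{Quantum speedups for stochastic optimization}, NeurIPS, 2023, arXiv:2308.01582.

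\bibitem{SBC16}
Weijie Su, Stephen Boyd, and Emmanuel J. Cand\`es, \emph{A differential equation for modeling Nesterov's accelerated gradient method: theory and insights}, Journal of Machine Learning Research \textbf{17} (2016), no.~153, 1--43.

\end{thebibliography}

\end{document}
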